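# Propensity score weighting on factor loadings in short panels: a sharp threshold for oracle inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting on a propensity score that depends on latent factor loadings is a simple way to adjust for unobserved confounding in panel data. Forino, Mercatanti and Morelli (2025) state that, with a logistic score, the resulting estimator of the average treatment effect on the treated (ATT) has the same limit law as if the loadings were observed. We show that this can fail whenever the number of pre-treatment periods $T_0$ is $o(\sqrt N)$. We then construct a three-step estimator that attains the stated law with exponentially fewer periods. It allows for unknown factors, unknown heteroskedasticity and an unrestricted post-treatment outcome regression. Under strict overlap, with martingale difference errors and stationary, mixing, continuously distributed factors, it is enough that $T_0\ge(1+\varepsilon)\log N/(2\log\log N)$, whatever the fixed number of factors. The constant is sharp: if $1+\varepsilon$ is replaced by $1-\varepsilon$, no estimator is uniformly $\sqrt N$-consistent, even with known factors, a known propensity score and i.i.d. Gaussian errors. We also give the exact threshold for errors with finite memory and for intermittent factors, and a doubly robust version of the estimator.

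## 1 Introduction

The units exposed to a policy often differ from the others in their sensitivity to common shocks. In a study of the Paris Agreement, Forino, Mercatanti and Morelli (2025, FMM hereafter) deal with this by extracting factor loadings from past stock returns and entering them in a logistic propensity score. Their main theorem states that the estimation of the loadings can be ignored when $N,T_0\to\infty$ and $\sqrt{T_0}/N\to0$. Their application has about 70 pre-treatment quarters for 224 firms. Many panels of firms or workers, however, have a much larger cross-section and a much shorter history. This raises the question of how long the history must be for such oracle inference to be possible.

Methods that recover latent confounders from past outcomes, such as Feng (2021), Arkhangelsky and Hirshberg (2023) and Wang and Xu (2026), leave an error that decays polynomially in $T_0$. The orthogonal moments of Huang (2026) for estimated fixed effects require $\sqrt N/T_0\to0$. Methods for fixed $T_0$ exist when the untreated outcome still follows the linear factor model after treatment (Imbens, Kallus and Mao, 2021), a restriction that FMM do not impose.

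The work closest to ours is Bonhomme, Jochmans, Newey and Weidner (2026). In a linear model with unit-specific coefficients, observed regressors and data that are i.i.d. over time, they approximate a function of the coefficients by a polynomial of fixed degree $k$ and estimate it from products of distinct observations. This gives a bias of order $T_0^{-(k+1)/2}$, so $T_0$ must still be a power of $N$. Exponentially small biases have been obtained when the outcomes follow a parametric likelihood given the fixed effect (Davezies, D'Haultfœuille and Laage, 2021; Beyhum, Dhaene, Pakel and Weidner, 2026).

We borrow from these papers the use of polynomial approximations and of products over distinct periods. Weights that are conditionally unbiased given a latent covariate are due to McCaffrey, Lockwood and Setodji (2013). Writing the logistic equations in terms of the odds, with a second measurement as instrument, follows Huang and Wang (2001). In our problem each period reveals only one unknown linear combination of the $r$ loadings. Forming an estimate of the loadings from each group of $r$ periods would lose a factor $r$ in the length of the panel. We avoid this loss by iterating the leave-out device that Kline, Saggio and Sølvsten (2020) use for quadratic forms, up to a degree close to $T_0$.

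The paper makes three contributions. First, we show that the theorem of FMM does not hold under its stated rate condition. Second, we obtain its conclusion, with the same asymptotic variance, from a number of periods of order $\log N/\log\log N$ and with no upper limit on $T_0$. Third, we prove that this length is necessary and find its leading constant.

Section 2 examines the plug-in estimator. Section 3 presents our estimator and the main theorem. Section 4 derives the threshold and two variants of the method, and Section 5 concludes. All proofs are in the Appendix.

## 2 The plug-in estimator

Units $i=1,\dots,N$ are observed in periods $t=1,\dots,T_0$ before the policy and once after it. Let $Z_i\in\{0,1\}$ be the treatment, $Y_i(0),Y_i(1)$ the post-treatment potential outcomes, and $Y_i=Y_i(Z_i)$. The estimand is
$$\tau^{ATT}=\tau_1-\tau_0,\qquad \tau_z=\mathbb E[Y_i(z)\mid Z_i=1].$$
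The pre-treatment outcomes satisfy
$$Y_{it}=\lambda_i'F_t+\xi_{it},\qquad t\le T_0, \tag{2.1}$$
with $\lambda_i,F_t\in\mathbb R^r$ and $r$ fixed and known. We condition on the factors throughout.

Put $x_i=(1,\lambda_i')'$, $\beta=(\beta_0,\beta_1')'$ and $e(s)=1/(1+\exp(-s))$. The propensity score is $e_i=e(\beta'x_i)$ and its odds are $w_i=\exp(\beta'x_i)$. We include an intercept, as FMM do in their application. Proposition 2.1 and Theorem 3.1 hold with the same proofs if it is omitted.

FMM estimate the loadings by principal components, fit the logistic model to the estimates, and reweight the controls by the fitted odds. Their main theorem states that this estimator $\hat\tau^{PI}$ satisfies $\sqrt N(\hat\tau^{PI}-\tau^{ATT})\to_d\mathcal N(0,\mathbb E[I_i^2])$, where
$$I_i=\eta^{-1}\big\{Z_i(Y_i-\tau_1)-(1-Z_i)w_i(Y_i-\tau_0)-H'E_{\beta\beta}^{-1}S_i\big\} \tag{2.2}$$
is the influence function for observed loadings. Here
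$$\eta=\mathbb E[Z_i],\quad S_i=x_i(Z_i-e_i),\quad E_{\beta\beta}=\mathbb E[e_i(1-e_i)x_ix_i'],\quad H=\mathbb E[(1-Z_i)w_ix_i(Y_i-\tau_0)].$$
Their argument keeps the term that is linear in the estimation error of the loadings. The quadratic term has a mean of order $1/T_0$, as in the attenuation bias studied by Stefanski and Carroll (1985).

**Proposition 2.1.** *Let the units be i.i.d., with $r=1$, $F_t=1$, $\Pr(Z_i=1)=1/2$ and $\lambda_i\mid Z_i\sim\mathcal N(Z_i-1/2,1)$. Let $\xi_{i1},\dots,\xi_{i,T_0+1}$ be i.i.d. $\mathcal N(0,1)$ and independent of $(\lambda_i,Z_i)$, and let $Y_i(0)=Y_i(1)=\lambda_i+\xi_{i,T_0+1}$. Then the propensity score is $e(\lambda_i)$, $\tau^{ATT}=0$, and*
$$\hat\tau^{PI}=\frac1{T_0+1}+O_p(N^{-1/2}).$$

Hence $\sqrt N(\hat\tau^{PI}-\tau^{ATT})$ diverges whenever $T_0=o(\sqrt N)$, although $\sqrt{T_0}/N\to0$.

## 3 The methodology

### 3.1 Setup and assumptions

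We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The distribution of the data may vary with $N$, while the constant $M\ge1$ does not.

The estimator uses two sets of pre-treatment periods: a pilot window $\mathcal A$ of size $m$ and a correction window $\mathcal B$ of size $n$. Every period of $\mathcal A$ precedes every period of $\mathcal B$, and the periods need not be consecutive. The estimator also uses a degree $K\le n$.

**Assumption 3.1.** *Stable treatment values and sampling.*

The observed outcome is $Y_i(Z_i)$. The vectors $\mathcal O_i=(\lambda_i,\xi_i,Y_i(0),Y_i(1),Z_i)$, with $\xi_i=(\xi_{it})_{t\le T_0}$, are identically distributed. For every square-integrable $g$,
$$\mathrm{Var}\Big(\sum_i g(\mathcal O_i)\Big)\le MN\,\mathrm{Var}\,g(\mathcal O_1).$$
This covers independent units, independent clusters of bounded size, and any dependence whose matrix of maximal correlations has bounded row sums.

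**Assumption 3.2.** *Factor model and moments.*

Model (2.1) holds with $\mathbb E[\xi_i\mid\lambda_i]=0$, $\mathbb E[\xi_i\xi_i']\preceq M\mathbf I$ and $\mathbb E\exp(|\lambda_i|^2/M)\le2$. Moreover $\|Y_i(z)\|_4\le M$ for $z=0,1$, and for all $k\ge1$ and distinct $t_1,\dots,t_k$,
$$\|\xi_{it_1}\cdots\xi_{it_k}\|_8\le(Mk)^{k/2}. \tag{3.1}$$
Condition (3.1) holds if the eighth moment of each error given the past errors is bounded, so heavy tails are allowed. By Hölder's inequality it also holds for uniformly sub-Gaussian errors with any dependence.

**Assumption 3.3.** *Pervasive factors.*

The averages of $|F_t|^2$ over $\mathcal A$ and over $\mathcal B$ are at most $M$, and $\max_{t\in\mathcal B}|F_t|^2/n\to0$. For every $\mathcal S\subset\mathcal B$ with fewer than $K$ elements,
$$\frac1m\sum_{t\in\mathcal A}F_tF_t'\succeq \mathbf I/M,\qquad \frac1n\sum_{t\in\mathcal B\setminus\mathcal S}F_tF_t'\succeq \mathbf I/M .$$
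Thus the factors remain strong when fewer than $K$ periods are deleted. Section 4 verifies this for stationary factors.

**Assumption 3.4.** *Ignorability given the loadings.*

We require $Z_i\perp(\xi_i,Y_i(0),Y_i(1))\mid\lambda_i$. The inclusion of $\xi_i$ replaces the orthogonality between the score and the first-step error that FMM assume in their proof.

**Assumption 3.5.** *Logistic propensity score.*

We have $\Pr(Z_i=1\mid\lambda_i)=e(\beta'x_i)$, with $|\beta|\le M$ and $E_{\beta\beta}\succeq \mathbf I/M$.

Two quantities govern the bias. Let $\zeta_{it}=\mathbb E[\xi_{it}\mid\lambda_i,Y_i(0),(\xi_{is}:s\in\mathcal A\cup\mathcal B,\ s<t)]$, and define
$$\rho=\Big(\frac1n\sum_{t\in\mathcal B}\mathbb E\zeta_{it}^2\Big)^{1/2},\qquad \kappa=\frac{\|(\beta_1'\lambda_i)^{K+1}\|_2}{(K+1)!}.$$
The first measures the predictability of the errors. It is zero when they are martingale differences given $(\lambda_i,Y_i(0))$, even if their variance and shape depend on these variables. The second is a truncation error. Assumptions 3.2 and 3.5 give $\kappa\le(C/K)^{(K+1)/2}$ for a constant $C$. Under strict overlap, meaning $|\beta_1'\lambda_i|\le M$, we have $\kappa\le M^{K+1}/(K+1)!$.

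### 3.2 Estimation strategy

The first step applies principal components to the pilot window. Let $y_i=m^{-1/2}(Y_{it})_{t\in\mathcal A}$, and let $\hat U$ contain the $r$ leading orthonormal eigenvectors of $N^{-1}\sum_iy_iy_i'$. Set
$$\tilde\lambda_i=\hat U'y_i,\qquad \tilde x_i=(1,\tilde\lambda_i')',\qquad \hat F_t=\Big(\sum_i\tilde\lambda_i\tilde\lambda_i'\Big)^{-1}\sum_i\tilde\lambda_iY_{it}\quad(t\in\mathcal B).$$
The noise in $\tilde\lambda_i$ attenuates $\hat F_t$. It does so by the same matrix for every $t$, which amounts to a change of basis.

The second step estimates the odds. For $\mathcal S\subset\mathcal B$ and $t\in\mathcal B\setminus\mathcal S$, let
$$\hat a_t(\mathcal S)=\Big(\sum_{s\in\mathcal B\setminus\mathcal S}\hat F_s\hat F_s'\Big)^{-1}\hat F_t .$$
Then $\sum_{t\in\mathcal B\setminus\mathcal S}\hat a_t(\mathcal S)Y_{it}$ is the least squares estimate of the loadings that leaves out the periods in $\mathcal S$. For $b=(b_0,b_1')'$ define
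$$\hat W_i(b)=\exp(b_0)\sum_{k=0}^K\frac1{k!}\sum_{t_1,\dots,t_k}^{\ne}\ \prod_{j=1}^k b_1'\hat a_{t_j}(\{t_1,\dots,t_{j-1}\})\,Y_{it_j}. \tag{3.2}$$
The inner sum runs over ordered tuples of distinct periods in $\mathcal B$ and equals one for $k=0$. If the true factors are used and $\rho=0$, its conditional mean is exactly $(b_1'\lambda_i)^k$.

The logistic score can be written as $S_i=x_i(1-e_i)\{Z_i-(1-Z_i)w_i\}$. Only the term in braces needs to be estimated without bias. We therefore let $\hat\beta$ be any solution of
$$\sum_i\hat S_i(b)=0,\qquad \hat S_i(b)=\tilde x_i\{1-e(b'\tilde x_i)\}\{Z_i-(1-Z_i)\hat W_i(b)\}, \tag{3.3}$$
in the set $\{b:N^{-1}\sum_i(b'\tilde x_i)^2\le B\}$. Here $B$ is any constant with $B\ge1+\mathbb E(\beta'x_i)^2$ for all $N$.

The third step is the Hájek estimator with weights $\hat W_i=\hat W_i(\hat\beta)$:
$$\hat\tau^{ATT}=\hat\tau_1-\hat\tau_0=\frac{\sum_iZ_iY_i}{\sum_iZ_i}-\frac{\sum_i(1-Z_i)\hat W_iY_i}{\sum_i(1-Z_i)\hat W_i}.$$

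**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold, with $N,m,K\to\infty$ and $\rho\to0$. Then $\hat\tau^{ATT}$ is well defined with probability tending to one, and*
$$\hat\tau^{ATT}-\tau^{ATT}=\frac1N\sum_{i=1}^NI_i+o_p(N^{-1/2})+O_p(\kappa+\rho), \tag{3.4}$$
*with $I_i$ as in (2.2). If in addition the units are independent, $\liminf\mathbb E[I_i^2]>0$ and $\sqrt N(\kappa+\rho)\to0$, then*
$$\frac{\sqrt N(\hat\tau^{ATT}-\tau^{ATT})}{\sqrt{\mathbb E[I_i^2]}}\xrightarrow{d}\mathcal N(0,1). \tag{3.5}$$

Appendix A.1 contains the proof.

*Remark 3.1 (Standard errors).* Appendix A.2 gives a consistent closed-form estimator of $\mathbb E[I_i^2]$. With dependent units, (3.4) still reduces inference to the oracle average $N^{-1}\sum_iI_i$, whose variance may then include covariance terms.

*Remark 3.2 (Computation).* We have $\hat W_i(b)=\exp(b_0)\sum_{|\mathcal S|\le K}c_{\mathcal S}\prod_{t\in\mathcal S}Y_{it}$, where $c_\emptyset=1$ and $c_{\mathcal S}=|\mathcal S|^{-1}\sum_{t\in\mathcal S}c_{\mathcal S\setminus\{t\}}\,b_1'\hat a_t(\mathcal S\setminus\{t\})$. Evaluating all the weights takes $O((N+n)2^n)$ operations. This is $N^{1+o(1)}$ when $n$ is of order $\log N/\log\log N$.

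## 4 The minimal length of the pre-treatment period

For a fixed integer $q\ge0$, we say that the errors have memory $q$ if
$$\mathbb E[\xi_{it}\mid\lambda_i,Y_i(0),\xi_{i1},\dots,\xi_{i,t-q-1}]=0,\qquad t\le T_0-q. \tag{4.1}$$
The case $q=0$ is that of martingale differences, and moving averages of order $q$ are the leading example for $q>0$. The next result shows that a short history leaves the ATT unidentified. Its proof uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

**Theorem 4.1.** *Let $\sum_{t\le T_0}|F_t|^2\le M_FT_0$ and let $v\in\mathbb R^r$ be a unit vector. Split the pre-treatment periods into consecutive blocks of length $q+1$, the last possibly shorter. Let $d$ be the number of blocks that contain a period with $F_t'v\ne0$. There are two laws $P_+$ and $P_-$ for i.i.d. units such that:*

*(a) Both satisfy (4.1), as well as Assumptions 3.1, 3.2, 3.4, 3.5, strict overlap and $\mathbb E[I_i^2]\ge1/M$ with $M$ depending only on $r$. Under both, $\beta=(0,v')'$, and the errors are i.i.d. $\mathcal N(0,1)$ and independent of $(\lambda_i,Z_i)$.*

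*(b) They give the same distribution to the observed data.*

*(c) Their ATTs differ by at least $c^{T_0}/(d+1)!$, where $c\in(0,1)$ depends only on $r$ and $M_F$.*

To combine the two theorems, let $(F_t)$ be a realization of a strictly stationary, strongly mixing process with a finite and nonsingular second moment matrix. Define
$$\delta=\min_{|v|=1}\Pr(F_t'v\ne0)>0,\qquad T_N^*=\frac{q+1}{2\delta}\,\frac{\log N}{\log\log N}.$$
The minimum is attained because the probability is lower semicontinuous in $v$. Factors with a density have $\delta=1$, while $\delta<1$ describes a combination of factors that is active only part of the time.

Let $\mathcal P_N$ be the class of laws with i.i.d. units that satisfy (4.1), Assumptions 3.1, 3.2, 3.4, 3.5, strict overlap and $\mathbb E[I_i^2]\ge1/M$. Here $M$ is any fixed constant at least as large as that in Theorem 4.1(a).

**Corollary 4.1.** *For almost every realization of the factors and every $\varepsilon\in(0,1)$:*

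*(a) If $T_0\ge(1+\varepsilon)T_N^*$, one can choose $\mathcal A$, $\mathcal B$ and $K$, depending only on $(T_0,q,\delta,\varepsilon)$, so that (3.5) holds uniformly over $\mathcal P_N$.*

*(b) Suppose that $q=0$ or $\delta=1$. If $T_0\le(1-\varepsilon)T_N^*$, then for all large $N$ every estimator $\check\tau$, even one that uses the factors and $\beta$, satisfies*
$$\sup_{P\in\mathcal P_N}P\big(|\check\tau-\tau^{ATT}|\ge N^{-1/2+\varepsilon/4}\big)\ge\frac12 .$$

For factors with a density, the threshold does not depend on $r$. This has a known algebraic counterpart. The products of $k$ distinct forms $F_t'\lambda$ span all homogeneous polynomials of degree $k$ exactly when, for every $v\ne0$, at least $k$ of the numbers $F_t'v$ are nonzero (Tohăneanu, 2010). Formula (3.2) gives an explicit representation of this kind that remains stable under noise and under estimation of the factors.

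*Remark 4.1 (Gaussian loadings and autoregressive errors).* Without strict overlap, the bound $\kappa\le(C/K)^{(K+1)/2}$ gives part (a) with $2T_N^*$ in place of $T_N^*$. Suppose next that the conditional mean in (4.1) is not zero but has $L^2$ norm at most $M\exp(-q/M)$ for every $q$. Spacing the periods by $\lceil M\log N\rceil+1$ then gives $\rho\le M/N$. So a history of order $(\log N)^2/\log\log N$ suffices, provided Assumption 3.3 holds on that grid with $K$ proportional to $n$. We do not claim that these two bounds are sharp.

### 4.1 Robustness to the propensity score specification

FMM leave a doubly robust extension open. With observed covariates, balancing equations have this property (Zhao and Percival, 2017). Our weights carry it over to latent loadings.

**Theorem 4.2.** *Delete the factor $1-e(b'\tilde x_i)$ from (3.3). Redefine*
$$S_i=x_i\{Z_i-(1-Z_i)w_i\},\qquad E_{\beta\beta}=\mathbb E[(1-Z_i)w_ix_ix_i'].$$
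*Replace Assumption 3.5 by the condition that some $\beta$ with $|\beta|\le M$ satisfies $\mathbb E[S_i]=0$ and $E_{\beta\beta}\succeq \mathbf I/M$. Then Theorem 3.1 remains true if either the propensity score is $e(\beta'x_i)$ or $\mathbb E[Y_i(0)\mid\lambda_i]=\gamma'x_i$ for some $\gamma$. If both hold, then*
$$I_i=\eta^{-1}\big\{Z_i(Y_i-\gamma'x_i-\tau^{ATT})-(1-Z_i)w_i(Y_i-\gamma'x_i)\big\}.$$

This is the efficient influence function of Hahn (1998) for observed loadings and an unrestricted propensity score.

### 4.2 Fully independent errors

In Theorem 4.1 the post-treatment outcome is related to higher moments of the past errors. If such dependence is also excluded, the intercept absorbs the measurement error, as in Huang and Wang (2001), and no rate condition is needed.

**Proposition 4.1.** *Let Assumptions 3.1–3.5 hold with $K=1$. Suppose that $(\xi_{it})_{t\in\mathcal B}$ is independent of $(\lambda_i,Y_i(0),(\xi_{it})_{t\in\mathcal A})$ and that $\mathbb E\exp(\xi_{it}^2/M)\le2$. Replace (3.2) by*
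$$\hat W_i(b)=\exp\Big(b_0+\sum_{t\in\mathcal B}b_1'\hat a_t(\emptyset)Y_{it}\Big).$$
*Then (3.4) holds without its last term whenever $N,m,n\to\infty$, at any relative rates.*

## 5 Conclusion

Plugging principal components into a logistic propensity score can leave a bias of order $1/T_0$. Iterated leave-out weights restore the oracle limit law with about $\log N/(2\log\log N)$ periods in the leading case, and no method can do so with a smaller constant.

Compared with FMM, we need no upper limit on $T_0$, no distinct eigenvalues and no independence between errors and loadings. In exchange we assume sub-Gaussian loadings and the product moments (3.1), include the past errors in the ignorability condition, and measure serial dependence by conditional means. The results are asymptotic. The weights (3.2) can be negative, and we have not studied their finite-sample behaviour or a data-driven choice of $K$. The exact threshold for autoregressive errors also remains to be determined.

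## A Appendix

### A.1 Proof of Theorem 3.1

We drop the index $i$ where possible and denote sample averages by a bar. The letter $C$ denotes constants that do not depend on $N$ or on the summation index $k$, and $\epsilon_N$ denotes positive nonrandom sequences tending to zero. Summing Assumption 3.1 over coordinates gives, for a vector or matrix function $g$ of any dimension,
$$\mathbb E|\bar g-\mathbb Eg|^2\le M\,\mathbb E|g|^2/N. \tag{A.1}$$

Write $y=f_A\lambda+u_A$ and $z=n^{-1/2}(Y_t)_{t\in\mathcal B}=f\lambda+u$. The matrix $f$ has rows $f_t'=n^{-1/2}F_t'$, and $f_A$ has rows $m^{-1/2}F_t'$. The quantities $|f_A|$, $|f|$, $\|y\|_8$ and $\|u\|_8$ are bounded.

For $t\in\mathcal B$, let $\mathcal H_t$ be generated by $\lambda$, $Z$, $Y(0)$ and the errors in $\mathcal A\cup\mathcal B$ before $t$. By Assumption 3.4, $\mu_t:=\mathbb E[u_t\mid\mathcal H_t]=n^{-1/2}\zeta_t$. The vector $\mu=(\mu_t)_{t\in\mathcal B}$ therefore has $\|\mu\|_2=\rho$.

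For an invertible matrix $R$, consider replacing $(\tilde\lambda_i,\hat F_t,b_1)$ by $(R'\tilde\lambda_i,R^{-1}\hat F_t,R^{-1}b_1)$. This leaves $b'\tilde x_i$ and $\hat W_i(b)$ unchanged and multiplies (3.3) by an invertible matrix. We may thus analyse the estimator in any basis, including a random one. We need two lemmas, the first of which selects the basis.

**Lemma A.1.** *There is a nonrandom $r\times m$ matrix $L_0$ with $|L_0|\le C$ and $\|L_0y-\lambda\|_6\to0$. With probability tending to one there is also an invertible $R$ such that $R'\tilde\lambda_i=\hat Ly_i$, and*
$$|\hat L-L_0|=O_p(N^{-1/2}),\qquad|\hat G-f|=O_p(N^{-1/2}+\rho),$$
*where $\hat G$ has rows $n^{-1/2}(R^{-1}\hat F_t)'$.*

*Proof.* Let $\Sigma=\mathbb E\lambda\lambda'\succeq \mathbf I/M$, $\Gamma=\mathbb Eyy'$ and $D=\mathbb E\lambda y'=\Sigma f_A'$. By (A.1), the sample versions $\hat\Gamma$ and $\hat D$ have errors $O_p(N^{-1/2})$. We have
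$$\Gamma=f_A\Sigma f_A'+\mathbb Eu_Au_A',\qquad \mathbb Eu_Au_A'\preceq(M/m)\mathbf I.$$
So the $r$th eigenvalue of $\Gamma$ is at least $M^{-2}$ and the next is at most $M/m$.

Let $U$ contain the $r$ leading eigenvectors of $\Gamma$. Theorem 2 of Yu, Wang and Samworth (2015) gives an orthogonal $O$ with $|\hat UO-U|\le2^{3/2}|\hat\Gamma-\Gamma|/\Delta$, where $\Delta$ is the gap between these two eigenvalues. After a change of basis we may assume $|\hat U-U|=O_p(N^{-1/2})$.

Since $U'f_A\Sigma f_A'U\succeq(M^{-2}-M/m)\mathbf I$, the matrices $U'f_A$, $DU$ and $U'\Gamma U$ have bounded inverses for large $m$. Put
$$R=(\hat U'\hat\Gamma\hat U)^{-1}\hat U'\hat D',\qquad \hat L=R'\hat U',\qquad L_0=DU(U'\Gamma U)^{-1}U'.$$
Then $R$ is invertible with probability tending to one, and $|\hat L-L_0|=O_p(N^{-1/2})$.

The vector $L_0y$ is the best linear predictor of $\lambda$ from $U'y$. The competing predictor $(U'f_A)^{-1}U'y=\lambda+(U'f_A)^{-1}U'u_A$ has mean squared error $O(1/m)$. Hence $L_0y-\lambda\to0$ in $L^2$. It is bounded in $L^8$, so it also tends to zero in $L^6$.

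Finally, substituting $z_i=f\lambda_i+u_i$ in the definition of $\hat F_t$ gives
$$\hat G-f=\Big(N^{-1}\sum_iu_iy_i'\Big)\hat U(\hat D\hat U)^{-1}.$$
As $y$ is $\mathcal H_t$-measurable for all $t\in\mathcal B$, we have $|\mathbb Euy'|=|\mathbb E\mu y'|\le C\rho$. The bound on $\hat G-f$ now follows from (A.1). ∎

By Lemma A.1, in this basis $N^{-1}\sum_i\tilde x_i\tilde x_i'=\mathbb Exx'+o_p(1)$. With probability tending to one, the set in which (3.3) is solved therefore contains a ball of fixed radius around $\beta$ and lies in $\{|b|\le b_{\max}\}$, for a constant $b_{\max}\ge M+1$.

For an $n\times r$ matrix $G$ with rows $g_t'$, let $G^+=(G'G)^{-1}G'$ and $a_t(\mathcal S)=(\sum_{s\in\mathcal B\setminus\mathcal S}g_sg_s')^{-1}g_t$. Define $W(b,G)$ by (3.2) with $a_t(\mathcal S)z_t$ in place of $\hat a_t(\mathcal S)Y_{it}$. Then $\hat W_i(b)=W_i(b,\hat G)$.

**Lemma A.2.** *There are $c\in(0,1)$ and a random variable $\mathcal E\ge1$ with $\|\mathcal E\|_6\le C$ such that, on the set $\{|b|\le b_{\max},\ |G-f|\le c\}$:*

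*(i) $W$ and the operator norms of its first two derivatives in $(b,G)$ are bounded by $\mathcal E$.*

*(ii) $|\mathbb E[V\{W(\beta,f)-w\}]|\le C\|V\|_4(\kappa+\rho)$ for every function $V$ of $(\lambda,Z,Y(0),y)$.*

*(iii) $\|W(b,G)-\exp(b_0+b_1'G^+f\lambda)\|_4\le\epsilon_N+C|G-f|^2$ for all nonrandom $(b,G)$.*

*Proof.* (i) Allow $b$ and $G$ to be complex, with transposes taken without conjugation. Choose $c$ so small that $|G-f|\le3c$ changes each matrix $\sum_{s\notin\mathcal S}f_sf_s'$ by less than $1/(2M)$ in norm. By Assumption 3.3, for $|\mathcal S|<K$ the inverses then have operator norm at most $2M$. So on $\{|b|\le b_{\max}+2,\ |G-f|\le3c\}$ the function $W$ is holomorphic and $|b_1'a_t(\mathcal S)|\le C|g_t|$.

Put $z_t^*=|f_t'\lambda|+|u_t|$, $\nu_0=\omega_0=1$, and
$$\nu_k=\Big(\sum^{\ne}_{t_1,\dots,t_k}\prod_{j=1}^k(z^*_{t_j})^2\Big)^{1/2},\qquad\omega_k=\Big(\sum^{\ne}_{t_1,\dots,t_k}\prod_{j=1}^ku_{t_j}^2\Big)^{1/2}.$$
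By the Cauchy–Schwarz inequality and $|G|\le C$, the $k$th inner sum in $W$ is at most $C^k\nu_k$ in modulus. By (3.1) and the triangle inequality in $L^4$, $\|\omega_k\|_8\le(Mk)^{k/2}$. Expanding the products of the $z_t^*$ and using Minkowski's inequality gives
$$\nu_k\le\sum_{j=0}^k\binom kj|f\lambda|^{k-j}\omega_j .$$
Since $\lambda$ is sub-Gaussian, $\||f\lambda|^{k-j}\|_{24}\le(Ck)^{(k-j)/2}$. Hölder's inequality then yields $\|\nu_k\|_6\le(Ck)^{k/2}$.

For any constant $C_1\ge1$, the variable $\mathcal E=C_1\sum_{k\ge0}C_1^k\nu_k/k!$ is therefore bounded in $L^6$. For $C_1$ large, it dominates $W$ on the complex set. Applying Cauchy's inequalities along one or two unit directions, with radius $c$, and enlarging $C_1$ proves (i).

(ii) Fix real $(b,G)$ and write $W(b,G)=p(z)$. The polynomial $p$ is affine in each coordinate. Changing one coordinate at a time gives
$$p(z)-p(f\lambda)=\sum_{t\in\mathcal B}u_t\pi_t=\sum_t(u_t-\mu_t)\pi_t+\sum_t\mu_t\pi_t. \tag{A.2}$$
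Here $\pi_t$ is $\partial p/\partial z_t$, evaluated at $z_s$ for $s<t$ and at $f_s'\lambda$ for $s>t$. It is $\mathcal H_t$-measurable. As in (i),
$$|\pi_t|\le|g_t|\sum_{k\ge1}kC^k\nu_{k-1}/k!\le|g_t|\,\mathcal E,\qquad|p(f\lambda)|\le\mathcal E.$$
The first sum on the right of (A.2) is orthogonal to $V$. The second is at most $C\mathcal E|\mu|$ in absolute value. Hence $|\mathbb E[V\{p(z)-p(f\lambda)\}]|\le C\|V\|_4\rho$.

Now take $(b,G)=(\beta,f)$. Then $\sum_{t\notin\mathcal S}a_t(\mathcal S)f_t'\lambda=\lambda$ whenever $|\mathcal S|<K$. Summing first over $t_k$, then over $t_{k-1}$, and so on, we obtain
$$p(f\lambda)=\exp(\beta_0)\sum_{k=0}^K(\beta_1'\lambda)^k/k!\,.$$
This differs from $w$ by at most $C\exp(|\beta_1'\lambda|)\,|\beta_1'\lambda|^{K+1}/(K+1)!$. Hölder's inequality with exponents $4,4,2$ completes (ii).

(iii) The terms $(u_t-\mu_t)\pi_t$ are martingale differences with $L^2$ norms at most $Cn^{-1/2}|g_t|$. By (A.2), $\|p(z)-p(f\lambda)\|_1\le C(n^{-1/2}+\rho)$. This difference is bounded in $L^6$, so it tends to zero in $L^4$, uniformly in $(b,G)$.

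It remains to study $p(f\lambda)$. Let $g_*=\max_t|g_t|^2$. The identity $A^{-1}-A_0^{-1}=A^{-1}(A_0-A)A_0^{-1}$ gives $|a_t(\mathcal S)-a_t(\emptyset)|\le C|\mathcal S|g_*|g_t|$. We also have
$$\sum_t|g_t||f_t'\lambda|\le C|\lambda|,\qquad\sum_t|g_t|^2(f_t'\lambda)^2\le Cg_*|\lambda|^2.$$
In the $k$th inner sum of $p(f\lambda)$, first replace every $a_t(\mathcal S)$ by $a_t(\emptyset)$, and then add the tuples with a repeated index. By these bounds, each operation changes the sum by at most $k^2C^kg_*|\lambda|^k$. The result is $(b_1'G^+f\lambda)^k$. Therefore
$$|p(f\lambda)-\exp(b_0+b_1'G^+f\lambda)|\le Cg_*\exp(C|\lambda|)+C\sum_{k>K}(C|\lambda|)^k/k!\,.$$
The last term vanishes in $L^4$ as $K\to\infty$. Since $g_*\le2\max_t|f_t|^2+2|G-f|^2$ and $\max_t|f_t|\to0$, (iii) follows. ∎

We now prove the theorem. Let $\theta=(b,L,G)$ range over the convex set
$$\Theta=\{|b|\le b_{\max},\ |L-L_0|\le c,\ |G-f|\le c\},$$
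and put $\theta_0=(\beta,L_0,f)$ and $\hat\theta=(\hat\beta,\hat L,\hat G)$. With $x_L=(1,(Ly)')'$ and $h(\theta)=x_L\{1-e(b'x_L)\}$, define
$$\psi(\theta)=\begin{pmatrix}\psi_1(\theta)\\ \psi_2(\theta)\end{pmatrix}=\begin{pmatrix}h(\theta)\{Z-(1-Z)W(b,G)\}\\(1-Z)W(b,G)(Y-\tau_0)\end{pmatrix},\qquad\psi^\circ=\begin{pmatrix}S\\(1-Z)w(Y-\tau_0)\end{pmatrix}.$$

For $j=0,1,2$, the $j$th derivative of $h$ is bounded by $C(1+|y|)^{j+1}$. Together with Lemma A.2(i) and Hölder's inequality, this gives
$$\Big\|\sup_\Theta|\nabla\psi|\Big\|_2+\Big\|\sup_\Theta|\nabla^2\psi|_{\rm op}\Big\|_1\le C. \tag{A.3}$$
Here we used that $\nabla\psi$ has $r+2$ rows, so its Frobenius and operator norms are equivalent.

Next, $|h(\theta)-x\{1-e(b'x)\}|\le C(1+|\lambda|)|Ly-\lambda|$. Lemma A.1 then gives
$$\|h(\theta)-x\{1-e(b'x)\}\|_4\le\epsilon_N+C|L-L_0|. \tag{A.4}$$
Assumptions 3.4 and 3.5 give $\mathbb E[Z-(1-Z)w\mid\lambda,\xi,Y(0)]=0$. Hence
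$$\mathbb E[h(\theta)\{Z-(1-Z)w\}]=0\ \text{ for all }\theta,\qquad\mathbb E\psi^\circ=0,\qquad \mathbb E[(1-Z)w]=\eta. \tag{A.5}$$

*Step 1: the moments at $\theta_0$.* By (A.4) and Lemma A.2(iii), $\|\psi(\theta_0)-\psi^\circ\|_2\to0$. Apply Lemma A.2(ii) to the coordinates of $(1-Z)h(\theta_0)$ and to $(1-Z)(Y(0)-\tau_0)$. With (A.5), this gives $|\mathbb E\psi(\theta_0)|\le C(\kappa+\rho)$. By (A.1),
$$\bar\psi(\theta_0)=\bar\psi^\circ+o_p(N^{-1/2})+O(\kappa+\rho). \tag{A.6}$$

*Step 2: the derivative.* Define the linear map
$$\phi(\theta-\theta_0)=b-\beta-\big(0,\ \beta_1'f^+(G-f)\big)'.$$
We have $G^+f=\mathbf I-G^+(G-f)=\mathbf I-f^+(G-f)+O(|G-f|^2)$. Lemma A.2(iii) and a Taylor expansion of the exponential therefore give
$$\|W(b,G)-w-w\,x'\phi(\theta-\theta_0)\|_4\le\epsilon_N+C|\theta-\theta_0|^2.$$
Combine this with (A.4), (A.5) and the identity $\mathbb E[(1-Z)w\{1-e(\beta'x)\}xx']=E_{\beta\beta}$. After enlarging $\epsilon_N$, we find
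$$|\mathbb E\psi(\theta)-J\phi(\theta-\theta_0)|\le\epsilon_N+C|\theta-\theta_0|^2,\qquad J=\begin{pmatrix}-E_{\beta\beta}\\H'\end{pmatrix}.$$

Apply this at $\theta_0$ and at $\theta_0+s\vartheta$, where $|\vartheta|=1$ and $s=\epsilon_N^{1/2}$. By (A.3), the difference quotient of $\mathbb E\psi$ is within $Cs$ of its directional derivative. Hence $|\mathbb E\nabla\psi(\theta_0)-J\phi|\le C\epsilon_N^{1/2}$. Using (A.1) and (A.3), we conclude that
$$|\nabla\bar\psi(\theta)-J\phi|\le o_p(1)+O_p(1)\,|\theta-\theta_0|\quad\text{on }\Theta, \tag{A.7}$$
where the random terms do not depend on $\theta$.

*Step 3: existence and consistency of $\hat\beta$.* Put $\alpha_N=N^{-1/2}+\kappa+\rho$, which tends to zero. By (A.6), (A.7) and Lemma A.1, $\bar\psi_1(\beta,\hat L,\hat G)=O_p(\alpha_N)$. By (A.7), with probability tending to one the map
$$b\mapsto b+E_{\beta\beta}^{-1}\bar\psi_1(b,\hat L,\hat G)$$
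is a contraction of the ball $\{|b-\beta|\le\alpha_N^{1/2}\}$ into itself. Its fixed point solves (3.3).

For each fixed $b$, Lemma A.1, Lemma A.2(iii), (A.1), (A.3) and (A.4) give
$$\bar\psi_1(b,\hat L,\hat G)=\mathbb E[x\{Z-e(b'x)\}]+o_p(1).$$
The convergence is uniform on $|b|\le b_{\max}$, because (A.3) bounds the Lipschitz constants. The expectation on the right is the gradient of a concave function. It vanishes at $\beta$, and its derivative is Lipschitz and equals $-E_{\beta\beta}\preceq-\mathbf I/M$ there. By monotonicity along rays from $\beta$, its norm is bounded away from zero outside any ball of fixed radius around $\beta$. Thus every solution satisfies $\hat\beta-\beta=o_p(1)$.

*Step 4: the expansion.* By (A.7),
$$\bar\psi(\hat\theta)=\bar\psi(\theta_0)+J\phi(\hat\theta-\theta_0)+o_p(|\hat\theta-\theta_0|).$$
The first block on the left is zero. With (A.6) and Lemma A.1, this implies $|\hat\theta-\theta_0|=O_p(\alpha_N)$. Solving the first block for $\phi(\hat\theta-\theta_0)$ and substituting in the second gives
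$$\bar\psi_2(\hat\theta)=\bar\psi_2^\circ+H'E_{\beta\beta}^{-1}\bar S+o_p(N^{-1/2})+O_p(\kappa+\rho).$$
The error in the estimated factors enters only through $\phi$, so it has cancelled.

Now $\hat\tau_0-\tau_0=\bar\psi_2(\hat\theta)/\{N^{-1}\sum_i(1-Z_i)\hat W_i\}$. The denominator is $\eta+o_p(1)$ by Lemma A.2 and (A.5), and $\eta$ is bounded away from zero. Also,
$$\hat\tau_1-\tau_1=\eta^{-1}N^{-1}\sum_iZ_i(Y_i-\tau_1)+o_p(N^{-1/2}).$$
Subtracting proves (3.4). Since $\mathbb EI_i=0$ and $\|I_i\|_3\le C$, Lyapunov's theorem gives (3.5). ∎

### A.2 Estimation of the asymptotic variance

Let $\hat I_i$ be (2.2) with $(\eta,\tau_1,\tau_0,w_i,S_i)$ replaced by $(\bar Z,\hat\tau_1,\hat\tau_0,\hat W_i,\hat S_i(\hat\beta))$, and with $H$ and $E_{\beta\beta}$ replaced by
$$\hat H=\frac1N\sum_i(1-Z_i)\hat W_i\tilde x_i(Y_i-\hat\tau_0),\qquad\hat E=\frac1N\sum_ie(\hat\beta'\tilde x_i)\{1-e(\hat\beta'\tilde x_i)\}\tilde x_i\tilde x_i'.$$
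We claim that $N^{-1}\sum_i\hat I_i^2-\mathbb E[I_i^2]=o_p(1)$ under the conditions of (3.4).

Since $\hat I_i$ does not depend on the basis, we use that of Lemma A.1. By the mean value theorem,
$$|\hat W_i-W_i(\beta,f)|\le\mathcal E_i|\hat\theta-\theta_0|,\qquad|h_i(\hat\theta)-h_i(\theta_0)|\le C(1+|y_i|)^2|\hat\theta-\theta_0|.$$
Together with Lemma A.1, Lemma A.2(iii) and (A.4), this shows that the sample fourth moments of $\hat W_i-w_i$, $h_i(\hat\theta)-x_i(1-e_i)$ and $\tilde x_i-x_i$ are $o_p(1)$. Those of $w_i$, $x_i$ and $Y_i$ are $O_p(1)$.

Hölder's inequality and (A.1) now give $\hat H-H=o_p(1)$, $\hat E-E_{\beta\beta}=o_p(1)$ and $N^{-1}\sum_i(\hat I_i-I_i)^2=o_p(1)$. Finally, $\|I_i\|_3\le C$, so truncation and (A.1) give $N^{-1}\sum_iI_i^2-\mathbb E[I_i^2]=o_p(1)$. ∎

### A.3 Proof of Proposition 2.1

Let $y=T_0^{-1/2}(Y_t)_{t\le T_0}$ and $v=T_0^{-1/2}(1,\dots,1)'$. Then $\mathbb Eyy'=\frac54vv'+\mathbf I/T_0$. As in Lemma A.1, the leading sample eigenvector $\hat v$ satisfies $|\hat v-v|=O_p(N^{-1/2})$ for a suitable sign. The estimated loading is $\hat v'y$.

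Put $X=v'y$ and $b_*=T_0/(T_0+1)$. Then $X\mid Z\sim\mathcal N(Z-1/2,1/b_*)$, so $\Pr(Z=1\mid X)=e(b_*X)$.

For every constant $C$, $\mathbb E\exp(C|y|)$ is bounded in $T_0$. So the sample score, the sample Hessian and the weighted sample averages have $O_p(1)$ Lipschitz constants in $(b,\hat v)$ on bounded sets. It follows that the sample score at $(0,b_*)$ is $O_p(N^{-1/2})$. The log-likelihood is concave and, with probability tending to one, uniformly strongly concave near this point. Its maximizer is therefore $(0,b_*)+O_p(N^{-1/2})$.

Up to $O_p(N^{-1/2})$, the weighted control mean thus equals
$$\frac{\mathbb E[Y\exp(b_*X)\mid Z=0]}{\mathbb E[\exp(b_*X)\mid Z=0]}=-\frac12+b_*\mathrm{Cov}(Y,X\mid Z=0)=-\frac12+b_*,$$
by joint normality. The treated mean is $1/2+O_p(N^{-1/2})$, and $1-b_*=1/(T_0+1)$. ∎

### A.4 Proof of Theorem 4.1

Complete $v$ to an orthonormal basis, and let the coordinates of $\lambda$ in this basis be independent and uniform on $[-1,1]$. Put $s=v'\lambda$. In this proof $y$ denotes the unscaled vector of all pre-treatment outcomes. Given $\lambda$, let it have the normal density $\varphi_\lambda$ with mean $(F_t'\lambda)_t$ and identity covariance. Define the signed density
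$$\chi_\lambda(y)=\prod_{\text{blocks }\mathcal J}2^{-|\mathcal J|}\,\mathbf 1\{y_{\mathcal J}\in[-1,1]^{\mathcal J}\}\Big(1+3\sum_{t\in\mathcal J}y_tF_t'\lambda\Big).$$
Each factor has integral one, and its integral against $y_t$ is $F_t'\lambda$ for $t\in\mathcal J$. For fixed $y$ and fixed other coordinates of $\lambda$, $\chi_\lambda(y)$ is a polynomial in $s$ of degree at most $d$.

On the cube $[-1,1]^{T_0}$,
$$|\chi_\lambda(y)|\le\exp\Big(3\sqrt r\sum_t|F_t|\Big),\qquad\varphi_\lambda(y)\ge(2\pi)^{-T_0/2}\exp\Big(-T_0-r\sum_t|F_t|^2\Big).$$
Hence $|\chi_\lambda|/\varphi_\lambda\le\exp(C_0T_0)$ everywhere, with $C_0$ depending only on $r$ and $M_F$.

Let $\ell$ be the Legendre polynomial of degree $d+1$, so that $|\ell|\le1$ on $[-1,1]$. With $\sigma=\exp(-C_0T_0)/8$, set
$$g(\lambda,y)=\sigma\,\frac{\ell(s)}{1-e(s)}\,\frac{\chi_\lambda(y)}{\varphi_\lambda(y)}.$$
Since $1-e(s)\ge1/4$, we have $|g|\le1/2$. Under $P_\pm$, let $Y(1)=0$ and
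$$\Pr(Y(0)=j\mid\lambda,y)=\{1\pm j\,g(\lambda,y)\}/2,\qquad j\in\{-1,1\}.$$
Finally, given all the other variables, let $Z=1$ with probability $e(s)$.

(a) By construction the errors are i.i.d. standard normal and independent of $(\lambda,Z)$, and the listed assumptions hold. Since $\mathrm{Var}(Y(0)\mid\lambda,Z)\ge3/4$ and $\eta=1/2$, we have $\mathbb E[I^2]\ge3\,\mathbb E[(1-Z)w^2]$, which is a positive constant.

Given $\lambda$, the density of $(y,Y(0))$ at $(y,j)$ is
$$\frac12\Big\{\varphi_\lambda(y)\pm j\sigma\frac{\ell(s)}{1-e(s)}\chi_\lambda(y)\Big\}.$$
Multiply by $y_t-F_t'\lambda$ and integrate over the coordinates in the block of $t$. Both terms give zero. The periods up to $t-q-1$ lie in other blocks, so (4.1) holds.

(b) On $\{Z=1\}$ the two laws of the observed data coincide, because $Y(1)=0$. On $\{Z=0\}$ the observed density at $(y,j)$ is
$$\tfrac12\mathbb E[\{1-e(s)\}\varphi_\lambda(y)]\pm\tfrac12j\sigma\,\mathbb E[\ell(s)\chi_\lambda(y)],$$
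with expectations taken over $\lambda$. The second expectation is zero, since $\ell$ is orthogonal to all polynomials of degree at most $d$.

(c) As $\chi_\lambda$ has integral one, $\tau^{ATT}=\mp2\sigma\,\mathbb E[\exp(s)\ell(s)]$ under $P_\pm$. Put $k=d+1$. Rodrigues' formula and $k$ integrations by parts give
$$\mathbb E[\exp(s)\ell(s)]=\frac1{2^{k+1}k!}\int_{-1}^1\cosh(s)(1-s^2)^k\,ds\ge\frac{2^kk!}{(2k+1)!}=\prod_{j=1}^k\frac1{2j+1}\ge\frac1{3^kk!}.$$
The two ATTs therefore differ by at least $4\sigma3^{-k}/k!$. Since $k\le2T_0$, this proves (c). ∎

### A.5 Proof of Corollary 4.1

(a) Choose $\alpha\in(0,1)$ with $(1-\alpha)^2(1+\varepsilon)>1$. Let $m=\lceil\alpha T_0\rceil$ and $\mathcal A=\{1,\dots,m\}$. Let $\mathcal B$ consist of the multiples of $q+1$ in $(m+q,\,T_0-q]$, and let $K=\lfloor(1-\alpha)\delta n\rfloor$. Then (4.1) gives $\rho=0$. Moreover,
$$K\ge\{(1-\alpha)^2(1+\varepsilon)+o(1)\}\frac{\log N}{2\log\log N}.$$
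By Stirling's formula, $\kappa\le M^{K+1}/(K+1)!=o(N^{-1/2})$.

We now verify Assumption 3.3. The factor process and its subsequence along multiples of $q+1$ are mixing, hence ergodic. Almost surely, the empirical laws of $F_t$ over $\mathcal A$ and over $\mathcal B$ converge weakly to the stationary law, their second moments converge, and $\max_{t\le T_0}|F_t|^2/T_0\to0$. Only the condition on deleted periods remains.

We claim that, for some $a>0$ and all large $T_0$, every unit vector $v$ satisfies $|F_t'v|>a$ for at least $(1-\alpha/2)\delta n$ periods of $\mathcal B$. Otherwise there are lengths $T_0^{(j)}\to\infty$ and unit vectors $v_j\to v$ for which the fraction of periods with $|F_t'v_j|>1/j$ is below $(1-\alpha/2)\delta$. The empirical law of $F_t'v_j$ converges weakly to the stationary law of $F_t'v$. By the portmanteau theorem, the lower limit of that fraction is at least $\Pr(|F_t'v|>a)$ for every $a>0$. It is thus at least $\delta$, a contradiction.

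After fewer than $K$ deletions, at least $\alpha\delta n/2$ of these periods remain. Hence
$$\frac1n\sum_{t\in\mathcal B\setminus\mathcal S}F_tF_t'\succeq\frac{a^2\alpha\delta}{2}\,\mathbf I.$$
After enlarging $M$, Theorem 3.1 applies along every sequence of laws in $\mathcal P_N$, which gives the uniformity.

(b) If $q=0$, take $v$ attaining $\delta$. The ergodic theorem gives $d/T_0\to\delta$ as $T_0\to\infty$. If $\delta=1$, take any $v$ and use $d\le1+T_0/(q+1)$. Since $d$ is nondecreasing in $T_0$, in both cases
$$d\le(1-\varepsilon+o(1))\frac{\log N}{2\log\log N}.$$
Thus $(d+1)!\le N^{(1-\varepsilon)/2+o(1)}$, while $c^{T_0}=N^{-o(1)}$. For large $N$, the ATTs in Theorem 4.1 differ by more than $2N^{-1/2+\varepsilon/4}$. Any estimator has the same distribution under $P_+$ and $P_-$. It therefore misses one of the two values by at least $N^{-1/2+\varepsilon/4}$ with probability at least $1/2$. ∎

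### A.6 Proofs of Theorem 4.2 and Proposition 4.1

*Theorem 4.2.* The intercept equation gives $\eta=\mathbb E[(1-Z)w]\ge1/M$. For a unit vector $a$, we have $1/M\le\mathbb E[w(a'x)^2]\le C\|a'x\|_2$. So, after enlarging $M$, $\mathbb Exx'\succeq\mathbf I/M$. Lemmas A.1 and A.2 use Assumption 3.5 only through this bound and $|\beta|\le M$, so they remain valid.

Repeat the proof of Theorem 3.1 with $h(\theta)=x_L$. Then (A.3) holds, and (A.4) holds with limit $x$. The concave function in Step 3 becomes $\mathbb E[Zb'x-(1-Z)\exp(b'x)]$. It remains to check (A.5).

Its first identity follows from $\mathbb E[y\mid\lambda,Z]=f_A\lambda$ and $\mathbb ES=0$. If the propensity score is $e(\beta'x)$, then $\mathbb E\psi_2^\circ=0$ as before. If the outcome regression is linear, Assumption 3.4 and $\mathbb ES=0$ give
$$\mathbb E\psi_2^\circ=\mathbb E[(1-Z)w(\gamma'x-\tau_0)]=\mathbb E[Z(\gamma'x-\tau_0)]=0.$$
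In the linear case we also have $H'E_{\beta\beta}^{-1}x=\gamma'x-\tau_0$. Substituting this in (2.2) gives the stated form of $I_i$. ∎

*Proposition 4.1.* Here $\rho=0$, Lemma A.1 is unchanged, and $W(b,G)=\exp(b_0+b_1'G^+z)$. Jensen's inequality gives $\mathbb E\exp(|u|^2/M)\le2$. So Lemma A.2(i) holds with $\mathcal E=C\exp\{C(|\lambda|+|u|)\}$. Since $\|G^+u\|_2\le Cn^{-1/2}$, the mean value theorem and interpolation give Lemma A.2(iii).

Let $\beta^*$ be $\beta$ with its intercept lowered by $\log\mathbb E\exp(\beta_1'f^+u)$, which tends to zero. By independence and Assumption 3.4, $\mathbb E[V\{W(\beta^*,f)-w\}]=0$ for every $V$ as in Lemma A.2(ii). Steps 1–4 now apply with $\theta_0=(\beta^*,L_0,f)$ and with $\kappa+\rho$ replaced by zero, the difference $\beta^*-\beta$ being absorbed in $\epsilon_N$. ∎
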